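# Exact Asymptotic Cost of Content-Centric Sparse Multicast Beamforming in Ultra-Dense C-RAN and a First-Order Algorithm That Attains It

Claude

*Autonomous unpublished manuscript*

***Abstract*—Content-centric sparse multicast beamforming chooses base station (BS) clusters and beamformers in a cloud radio access network (C-RAN) to minimize backhaul and power costs under signal-to-interference-plus-noise ratio (SINR) constraints. The problem is NP-hard, and existing scalable algorithms are only known to reach a critical point. In this paper, its global optimum is determined to leading order in ultra-dense networks. There are $K\to\infty$ users and $N$ BSs in a fixed region, with $\ell=\ln(N/K)\to\infty$ and $\ell\le\sqrt K$. The library is fixed, the fading is independent Rayleigh with a continuous positive path gain, and each content is cached at far fewer or far more than $K$ BSs. The power weight divided by $K/\ell$ has a finite limit, and the SINR targets exceed one if this limit is zero. We prove that the optimal cost is $(V+o(1))K/\ell$, where $V$ is given by an explicit variational formula. With high probability, a first-order algorithm meets every SINR constraint and attains this value to any prescribed accuracy. It needs one pass over the channel matrix, plus a least-squares step for the widely cached contents. For equal path gains, no caches, a fixed power weight, and $M\ge2$ equally popular contents with a common rate and target $\gamma>M-1$, the optimal number of backhaul links is $(1+o(1))K(M-1)\ln(1+\gamma)/\ell$.**

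***Index Terms*—Caching, first-order algorithm, global optimality, relative entropy, sparse multicast beamforming, ultra-dense C-RAN.**

## I. Introduction

When many users ask for the same contents, a C-RAN can serve each content with one beam formed jointly by several BSs. Every participating BS must hold that content in its cache or fetch it over the backhaul. Building on sparse beamforming for unicast traffic [1], [2], Tao *et al.* [3] formulated the resulting tradeoff as the minimization of backhaul and power costs under SINR constraints. Li, Xia, and Wu [4] then developed a first-order algorithm for large networks. With $K$ users, $M$ contents, and $N$ BSs of $L$ antennas, it takes $\mathcal O(KMNL)$ operations per iteration and converges to a critical point of a penalized formulation.

However, a critical point carries little information about the clustering. The backhaul cost jumps whenever a link is switched on, so first-order optimality places no condition on the unused links. It therefore remains unknown how much backhaul a large network needs, and whether a first-order method can come close to that amount.

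The available global results do not answer these questions. Multicast beamforming is NP-hard even for one group without backhaul cost [5]. Semidefinite relaxation has approximation guarantees for special cases [6], [7], but its ratio for multicasting grows linearly with $K$. Branch-and-bound [8] has exponential worst-case complexity. The optimal beamformer structure and its limit for many antennas and a fixed number of users are known [9], [10], and they lead to fast algorithms [11], but these results do not involve clustering.

In this paper, both questions are answered for ultra-dense networks with a fixed library and independent Rayleigh fading, under Assumptions A1–A3 below. The underlying fact is that one well-chosen BS supplies $\ln(N/K)$ nats of relative entropy for reshaping the distribution of the received amplitudes. We show that no design obtains more, and that hard thresholding obtains this much. The optimal cost is thus the least price-weighted relative entropy needed to move Gaussian amplitudes into the SINR region, plus the power cost. To our knowledge, this is the first exact large-system characterization of the problem of [3], [4].

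Several ideas come from other areas. Greedy selection from a Gaussian dictionary attains the Gaussian rate-distortion function [12]. There the target is one given vector and the error is an average. Here the target is a nonconvex set that couples beams of different prices, and every user must be satisfied. Sufficiently sparse projections of Gaussian data are known to look Gaussian [13]. For dense projections, [14] gives relative-entropy outer bounds, while [15], [16] describe by stochastic control what certain classes of algorithms can reach. Those outer and inner bounds are not known to meet in general, whereas ours do. Our steering rule is a discrete analogue of Föllmer's drift [17], built on Talagrand's inequality [18]. Our repair step follows the multistage idea of Kim and Roche [19], and the nested form of the answer resembles the generalized random energy model [20].

Section II states the model and the main theorem. Section III develops the algorithm, and Section IV proves the matching lower bound. Closed-form expressions are derived in Section V, and conclusions are drawn in Section VI.

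## II. System Model and Problem Formulation

A computation center controls $N$ BSs with $L$ antennas each, which serve $K$ single-antenna users. User $k$ requests content $m_k\in\{1,\ldots,M\}$. Content $m$ has rate $R_m>0$ and SINR target $\gamma_m>0$, and it is stored at the BSs in a set $\mathcal C_m$. Let $\mathbf h_{k,n}\in\mathbb C^L$ be the channel from BS $n$ to user $k$, scaled so that the noise has unit variance. With beamformers $\mathbf w_{m,n}\in\mathbb C^L$, user $k$ receives content $m$ with amplitude $v_{k,m}=\sum_n\mathbf h_{k,n}^H\mathbf w_{m,n}$. The problem of [3], [4] is

$$\min_{\{\mathbf w_{m,n}\}}\ \sum_{m=1}^M\sum_{n\notin\mathcal C_m}R_m\mathbb 1\{\mathbf w_{m,n}\ne\mathbf 0\}+\eta\sum_{m,n}\|\mathbf w_{m,n}\|^2, \tag{1a}$$

$$\text{s.t. }\ |v_{k,m_k}|^2\ge\gamma_{m_k}\Big(\sum_{m\ne m_k}|v_{k,m}|^2+1\Big),\quad\forall k. \tag{1b}$$

Its optimal value is denoted by $\mathrm{OPT}$, with $\mathrm{OPT}=\infty$ if it is infeasible. We let $K\to\infty$ with $L$, $M$, $R_m$, and $\gamma_m$ fixed, under the following assumptions.

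**A1 (Channels and requests).** Users and BSs lie in compact Euclidean sets $\mathcal X$ and $\mathcal Y$. The BS positions $y_1,y_2,\ldots$ are deterministic, and every nonempty relatively open subset of $\mathcal Y$ contains a fraction of the first $N$ that stays bounded away from zero for large $N$. The pairs $(x_k,m_k)$ of user position and request are i.i.d. with law $\pi$, and content $m$ has probability $\pi_m>0$. The channels are $\mathbf h_{k,n}=\sqrt{\beta(x_k,y_n)}\,\mathbf g_{k,n}$. Here $\beta$ is continuous with $0<\beta_-\le\beta\le\beta_+$, and the $\mathbf g_{k,n}$ are i.i.d. $\mathcal{CN}(\mathbf 0,\mathbf I_L)$, independent of positions and requests. The computation center knows all these quantities.

**A2 (Scaling).** The quantity $\ell\triangleq\ln(N/K)$ tends to infinity, with $\ell\le\sqrt K$. The weight $\eta\ge0$ may depend on $K$, and $\eta\ell/K\to\bar\eta\in[0,\infty)$. If $\bar\eta=0$, which includes every fixed $\eta$, then $\gamma_m>1$ for all $m$.

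**A3 (Caches).** The sets $\mathcal C_m$ are deterministic. For some $1\le D\le M$, the contents $m\le D$ are *scarce*, meaning $|\mathcal C_m|/K\to0$. The others are *widely cached*, meaning $|\mathcal C_m|/K\to\infty$.

We now define the limiting cost. Set $\sigma=1$ if $\bar\eta>0$ and $\sigma=0$ otherwise. For $m\le D$ and $\mathbf v\in\mathbb C^D$, define the *slack*

$$\phi_m(\mathbf v)=|v_m|-\sqrt{\gamma_m\Big(\sum_{j\ne m}|v_j|^2+\sigma^2\Big)}. \tag{2}$$

A *plan* $\Pi$ is a finite list $(\tilde y_t,\mathbf c_t)_{t=1}^T$ with $\tilde y_t\in\mathcal Y$ and $\mathbf 0\ne\mathbf c_t\in\mathbb C^D$. Entry $t$ represents a cluster near $\tilde y_t$ that transmits the scarce contents with amplitudes $\mathbf c_t$. Each BS of this cluster has the *price* $\alpha_t=\sum_{m:c_{t,m}\ne0}R_m$.

For a user of type $(x,m)$ with $m\le D$, let $F_T(\mathbf v)=0$ if $\phi_m(\mathbf v)>0$ and $F_T(\mathbf v)=\infty$ otherwise. With $\xi\sim\mathcal{CN}(0,1)$, define recursively

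$$F_{t-1}(\mathbf v)=-\alpha_t\ln\mathbb E\exp\Big(-\frac1{\alpha_t}F_t\big(\mathbf v+\sqrt{\beta(x,\tilde y_t)}\,\xi\,\mathbf c_t\big)\Big). \tag{3}$$

Put $F^\Pi(x,m)=F_0(\mathbf 0)$ for $m\le D$ and $F^\Pi(x,m)=0$ for $m>D$. The limiting cost is

$$V=\inf_\Pi\Big\{\mathbb E_\pi F^\Pi(x,m)+\bar\eta\sum_{t=1}^T\|\mathbf c_t\|^2\Big\}. \tag{4}$$

*Theorem 1: (Exact Asymptotic Cost)* Under A1–A3, $(\ell/K)\,\mathrm{OPT}\to V$ in probability. The constant $V$ is finite, and it is positive unless $\bar\eta=0$ and $D=1$.

The proof occupies Sections III and IV. It uses the chain rule, convexity, and the Donsker–Varadhan formula for the relative entropy $\mathrm{KL}$, together with the Gibbs formula [21]

$$-\alpha\ln\mathbb E_Pe^{-F/\alpha}=\min_Q\{\mathbb E_QF+\alpha\,\mathrm{KL}(Q\|P)\},\qquad 0\le F\le\infty. \tag{5}$$

By (5), $F^\Pi$ is nondecreasing in each price. Moreover, consecutive steps of (3) with equal prices merge into one Gaussian step. Let $p^\Pi(x,m)$ be the probability that $\phi_m(\sum_t\sqrt{\beta(x,\tilde y_t)}\,\xi_t\mathbf c_t)>0$ for i.i.d. $\xi_t\sim\mathcal{CN}(0,1)$. It follows that

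$$-(\min_t\alpha_t)\ln p^\Pi\le F^\Pi\le-(\max_t\alpha_t)\ln p^\Pi. \tag{6}$$

Finally, comparing densities on the common range shows that, for $d\times d$ covariance matrices,

$$\boldsymbol\Theta\preceq\boldsymbol\Theta'\preceq a\boldsymbol\Theta\ \Longrightarrow\ \mathcal{CN}(\mathbf 0,\boldsymbol\Theta')\ge a^{-d}\,\mathcal{CN}(\mathbf 0,\boldsymbol\Theta)\ \text{ as measures}\quad(a\ge1). \tag{7}$$

*Remark 1:* Theorem 1 exhibits a caching threshold at order $K$ copies. Storing a content at $o(K)$ BSs saves nothing to leading order, although only $\mathcal O(K/\ell)$ BSs fetch it. Storing it at far more than $K$ BSs removes both its own backhaul and the cost of protecting its users from the other beams.

## III. Proposed First-Order Algorithm

The beams of the scarce contents are built in rounds. Each round reads a new set of BSs and uses only their first antennas.

### A. Selecting BSs: One Thresholding Step

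For $0<\theta\le1$, call a set $\mathcal B$ of BSs a *$\theta$-pool at $y$* if $|\sqrt{\beta(x,y_n)/\beta(x,y)}-1|\le\theta$ for all $x\in\mathcal X$ and $n\in\mathcal B$. By A1, any fixed number of disjoint $\theta$-pools at prescribed points can be chosen, each with a size proportional to $N$.

Let $\mathbf g_n\in\mathbb C^K$ collect the conjugates of the first entries of $\mathbf g_{1,n},\ldots,\mathbf g_{K,n}$. Given a desired shift $\mathbf u\in\mathbb C^K$ of the received amplitudes, Algorithm 1 hard-thresholds the gradient of the correlation with $\mathbf u$.

**TABLE I. ALGORITHM 1: THRESHOLDING ON A POOL $\mathcal B$ AT $y$**

1. Set $\hat{\mathbf u}=\mathbf u/\|\mathbf u\|$, or a fixed unit vector if $\mathbf u=\mathbf 0$. Compute $\rho_n=\hat{\mathbf u}^H\mathbf g_n$ for $n\in\mathcal B$.
2. Add BSs to $\mathcal S$ in decreasing order of $|\rho_n|$. Stop once $\mathcal S\ne\emptyset$ and $\rho_{\mathcal S}\triangleq(\sum_{n\in\mathcal S}|\rho_n|^2)^{1/2}\ge\|\mathbf u\|$, or once $\mathcal S=\mathcal B$.
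3. Return the unit-norm weights $\omega_n=\bar\rho_n/\rho_{\mathcal S}$, $n\in\mathcal S$, and the normalized received amplitudes $o_k=\sum_{n\in\mathcal S}\sqrt{\beta(x_k,y_n)/\beta(x_k,y)}\,[\mathbf g_n]_k\,\omega_n$.
4. Draw an independent $\zeta\sim\mathcal{CN}(0,1)$, and return $\boldsymbol\xi=\sum_{n\in\mathcal S}\omega_n\mathbf g_n+(\zeta-\rho_{\mathcal S})\hat{\mathbf u}$.

Below, the *past* consists of the positions, the requests, and all randomness of earlier rounds. It determines $\mathbf u$ and is independent of the fading in $\mathcal B$.

*Lemma 1: (Thresholding Step)* On a $\theta$-pool, Algorithm 1 has the following properties.

(a) The vector $\boldsymbol\xi$ is $\mathcal{CN}(\mathbf 0,\mathbf I_K)$ and is independent of the past and of $\{\rho_n\}$.

(b) We have $\mathbf o=\mathbf u+\boldsymbol\xi+\boldsymbol\xi'+\mathbf r$. Given the past and $\{\rho_n\}$, the pairs $(\xi_k,\xi_k')$ are independent, centered, and circularly Gaussian, with $\mathbb E|\xi_k'|^2\le\theta^2$.

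(c) Fix $c,C>0$. Suppose that $|\mathcal B|\ge c\kappa N$ and $\|\mathbf u\|^2\le C\kappa K$ for some $\kappa\ge K^{-1/4}/2$. For all large $K$, uniformly in $\kappa$, with conditional probability at least $1-3/K$,

$$|\mathcal S|\le1+\|\mathbf u\|^2/\ell,\qquad\|\mathbf r\|\le\theta\|\mathbf u\|+6\sqrt{\ln N}. \tag{8}$$

*Proof:* See Appendix A. ■

A round thus delivers a chosen shift $\mathbf u$ and fresh Gaussian noise, using about $\|\mathbf u\|^2/\ell$ BSs.

### B. Steering the Amplitudes: Handling the Nonconvex Constraints

The next lemma chooses the shifts. Each user's shift depends only on its own type and its own earlier noise.

*Lemma 2: (Steering Rule)* Let $\mathbb E_\pi F^\Pi<\infty$. There is a joint law of $(x,m)\sim\pi$ and $\mathbf X\in\mathbb C^D$ such that $\mathbb E\|\mathbf X\|^2<\infty$ and $\phi_m(\mathbf X)>0$ almost surely on $\{m\le D\}$, with the following property. For every $\delta'>0$, there are an integer $H$ and step functions $u_{t,j}$, $t\le T$, $j\le H$, satisfying

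$$\sum_{t,j}\alpha_t\mathbb E|u_{t,j}|^2\le\mathbb E_\pi F^\Pi+\delta', \tag{9}$$

$$\mathbb E\Big\|\sum_{t,j}\sqrt{\beta(x,\tilde y_t)/H}\,(\xi_{t,j}+u_{t,j})\,\mathbf c_t-\mathbf X\Big\|^2\le\delta'^2. \tag{10}$$

Here the $\xi_{t,j}$ are i.i.d. $\mathcal{CN}(0,1)$ and independent of $(x,m)$, and $\mathbf X$ is realized as a function of $(x,m)$ and all $\xi_{t,j}$. The function $u_{t,j}$ depends only on $(x,m)$ and the variables preceding $\xi_{t,j}$ in lexicographic order.

*Proof:* Given $(x,m)$ with $m\le D$, draw $a_1,\ldots,a_T\in\mathbb C$ successively. The conditional law $q_t$ of $a_t$ is the minimizer in (5) for step $t$ of (3), evaluated at $\mathbf v=\sum_{s<t}\sqrt{\beta(x,\tilde y_s)}\,a_s\mathbf c_s$. For $m>D$, take $q_t=\mathcal{CN}(0,1)$. Define

$$\mathbf X=\sum_t\sqrt{\beta(x,\tilde y_t)}\,a_t\mathbf c_t,\qquad I_t=\mathbb E\big[\mathrm{KL}(q_t\|\mathcal{CN}(0,1))\mid x,m\big].$$

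The minimizer is supported where $F_t$ is finite, so $\phi_m(\mathbf X)>0$ when $m\le D$. Telescoping (5) gives

$$\sum_t\alpha_tI_t=F^\Pi(x,m). \tag{11}$$

Next, split each step into $H$ substeps by writing $a_t=H^{-1/2}\sum_jb_{t,j}$. Give $(b_{t,j})$ the density $\prod_t\frac{dq_t}{d\mathcal{CN}(0,1)}(a_t)$ with respect to i.i.d. standard complex Gaussians. This preserves the law of $(a_t)$, and block $t$ still has conditional relative entropy $I_t$.

Generate the real coordinates of $(b_{t,j})$ in order, by applying the increasing conditional quantile maps to the real coordinates of $(\xi_{t,j})$. Talagrand's inequality [18] states that the increasing map from $\mathcal N(0,\frac12)$ to a law $q$ has mean squared displacement at most $\mathrm{KL}(q\|\mathcal N(0,\frac12))$. By the chain rule, $e_{t,j}=b_{t,j}-\xi_{t,j}$ therefore satisfies

$$\sum_{j=1}^H\mathbb E|e_{t,j}|^2\le\mathbb EI_t. \tag{12}$$

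In particular, $\mathbb E\|\mathbf X\|^2<\infty$.

The displacement $e_{t,j}$ depends on $\xi_{t,j}$, so we apply it one round late: set $u_{t,1}=0$ and $u_{t,j}=e_{t,j-1}$. By (11) and (12), the left side of (9) is at most $\mathbb E_\pi F^\Pi$. Moreover,

$$H^{-1/2}\sum_j(\xi_{t,j}+u_{t,j})=a_t-H^{-1/2}e_{t,H},$$

so the left side of (10) is $\mathcal O(1/H)$. Fix $H$ large. Since step functions are dense in $L^2$, each $u_{t,j}$ can be replaced by a step function of the same arguments while keeping (9) and (10). ■

The steering rule is thus a finite set of look-up tables that does not depend on $K$ or $N$.

### C. Repairing the Beams: From Most Users to All Users

Steering controls only an average error, whereas (1b) must hold for every user. Algorithm 2 realizes a small correction $\mathbf d\in\mathbb C^K$ with an error bound in every entry. It uses the entrywise soft threshold $\mathrm{soft}_\tau(z)=(1-\tau/|z|)_+z$.

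**TABLE II. ALGORITHM 2: REPAIR ON A POOL $\mathcal B$, WITH PARAMETERS $\delta,\mu$**

Set $\mathbf d_0=\mathbf d$ and $J=\lceil\log_{16}K\rceil$. For $j=1,\ldots,J$:

1. Set $\nu_j=\delta\mu4^{-j}$ and $\mu_j=\mu2^{-j-1}$.
2. Run Algorithm 1 with $\mathbf u_j=\mathbf d_{j-1}/\nu_j$ on $\lfloor2^{-j}|\mathcal B|\rfloor$ unread BSs of $\mathcal B$. Add the weights $\nu_j\omega_n$ to the beam.
3. Set $\mathbf d_j=\mathrm{soft}_{\mu_j}(\mathbf d_{j-1}-\nu_j\mathbf o)$.

*Lemma 3: (Uniform Repair)* Fix $0<\delta\le1/10$ and $\mu,c>0$. Let $\mathcal B$ be an unread $(1/20)$-pool of at least $cN$ BSs. Let $\mathbf d$ be determined by the past, with $\|\mathbf d\|\le\delta^2\mu\sqrt K/6$. With probability tending to one, Algorithm 2 uses at most $\delta^2K/\ell+J$ BSs and power at most $\delta^2\mu^2$. On the same event, the normalized amplitudes that it adds differ from $\mathbf d$ by at most $\mu$ in every entry.

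*Proof:* See Appendix B. ■

### D. Overall Algorithm and Its Complexity

Let $A_0=1+\max_m\sqrt{\gamma_m}$, which is a Lipschitz constant of every slack, and let $A_1=1+A_0\sqrt{D\beta_+}$. The overall procedure is listed in Table III. Its plan, tables, and constants $\delta,\mu,\theta,A_2$ are chosen offline, and all its pools are disjoint.

**TABLE III. ALGORITHM 3: THE OVERALL FIRST-ORDER ALGORITHM**

1. *Steering.* For each $(t,j)$ in order, form $\mathbf u_{t,j}\in\mathbb C^K$. Its $k$-th entry is $u_{t,j}$ evaluated at $(x_k,m_k)$ and the $k$-th entries of the earlier vectors $\boldsymbol\xi$. Run Algorithm 1 on a new $\theta$-pool at $\tilde y_t$. BS $n\in\mathcal S$ sends content $m\le D$ with weight $\omega_nc_{t,m}/\sqrt H$.
2. *Repair.* Let $\mathbf v_k\in\mathbb C^D$ be the amplitudes after Step 1, and set $\Delta_k=(A_1\mu-\phi_{m_k}(\mathbf v_k))_+$ when $m_k\le D$. For each $m\le D$, run Algorithm 2 for beam $m$ on a new pool at $\tilde y_1$. Its input is $d_k=\Delta_ke^{\mathrm i\arg v_{k,m}}/\sqrt{\beta(x_k,\tilde y_1)}$ if $m_k=m$, and $d_k=0$ otherwise.
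3. *Scaling.* If $\sigma=0$, multiply all beams by $A_0/\mu$.
4. *Widely cached contents.* For each $m>D$, let $\mathbf H_m$ be the first-antenna channel matrix of $A_2K$ BSs in $\mathcal C_m$. With the current amplitudes $\mathbf v_k\in\mathbb C^D$, set $b_k=1+\sqrt{\gamma_m(\|\mathbf v_k\|^2+1)}$ if $m_k=m$, and $b_k=0$ otherwise. Obtain beam $m$ by gradient descent on $\|\mathbf H_m\mathbf w-\mathbf b\|^2$, started at zero and run for $\mathcal O(\ln K)$ steps.

*Theorem 2: (Achievability)* Assume A1–A3 and fix $\epsilon>0$. There are offline choices, independent of $K$ and $N$, such that with probability tending to one the output of Algorithm 3 satisfies (1b) and costs at most $(V+\epsilon)K/\ell$. Steps 1–3 take $\mathcal O(KN)$ arithmetic operations. Step 4, which is needed only if $D<M$, takes $\mathcal O(K^2\ln K)$.

*Proof:* The plan consisting of the $D$ coordinate vectors at one position has $p^\Pi$ bounded away from zero. Hence $V<\infty$ by (6). Fix $0<\delta\le1/10$, and make the following choices in order.

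First, choose a plan whose objective in (4) is at most $V+\delta$, and let $\mathbf X$ be as in Lemma 2. Since $\phi_m(\mathbf X)>0$ on $\{m\le D\}$, there is $\mu\in(0,1]$ with

$$A_1\Pr\{m\le D,\ \phi_m(\mathbf X)<A_1\mu\}^{1/2}\le\delta^2\sqrt{\beta_-}/20. \tag{13}$$

Then take the tables of Lemma 2 with $\delta'=\min\{\delta,\ \delta^2\mu\sqrt{\beta_-}/(40A_0)\}$.

By Lemma 1(a), the users' types together with their noise histories are i.i.d. Each user therefore has its own copy $\mathbf X_k$ of $\mathbf X$, and the law of large numbers applies to (9), (10), and (13). The tables are bounded, so Lemma 1(c) applies with $\kappa=1$. The terms $\boldsymbol\xi'$ and $\mathbf r$ contribute $\mathcal O(\theta)+o(1)$ to the root mean square of $\|\mathbf v_k-\mathbf X_k\|$ over the users. Choose $\theta$ so that this root mean square is at most $2\delta'+o(1)$ in total. Here and below, bounds hold with probability tending to one.

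For $m_k\le D$, we have

$$\Delta_k\le A_1\mu\,\mathbb 1\{\phi_{m_k}(\mathbf X_k)<A_1\mu\}+A_0\|\mathbf v_k-\mathbf X_k\|.$$

Thus each input in Step 2 has $\|\mathbf d\|\le(\delta^2\mu/10+o(1))\sqrt K$, and Lemma 3 applies. An exact correction would give a slack of at least $A_1\mu$. The repair errors reduce it by at most $A_0\sqrt{D\beta_+}\,\mu$, so every user with $m_k\le D$ ends with slack at least $\mu$. If $\sigma=0$, Step 3 raises this slack to at least $A_0$, which leaves a slack of at least one when unit noise is included.

In Step 4, $\|\mathbf b\|^2\le CK$ for a constant $C$ that does not depend on $A_2$. For a unit vector $\mathbf a$, the quantity $\|\mathbf H_m^H\mathbf a\|^2$ is a sum of $A_2K$ independent exponential variables with means in $[\beta_-,\beta_+]$. For a large integer $A_2$, Bernstein's inequality and a net argument [22] place all eigenvalues of $\mathbf H_m\mathbf H_m^H$ in $[\beta_-A_2K/2,\ 2\beta_+A_2K]$. The iteration

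$$\mathbf w\leftarrow\mathbf w+\mathbf H_m^H(\mathbf b-\mathbf H_m\mathbf w)/(2\beta_+A_2K)$$

then reaches a residual of at most $1/K$ in $\mathcal O(\ln K)$ steps, with $\|\mathbf w\|^2\le2C/(\beta_-A_2)$. Choose $A_2$ so that these beams have total power at most $\delta$. With zero residuals, every user would have slack at least $\mu$ in the full system of $M$ beams with unit noise. The residuals tend to zero, so (1b) holds.

By (8), (9), and Lemma 3, the backhaul cost is at most

$$\sum_{t,j}\alpha_t\Big(1+\frac{\|\mathbf u_{t,j}\|^2}\ell\Big)+\sum_{m\le D}R_m\Big(\frac{\delta^2K}\ell+J\Big)\le\frac K\ell\Big(\mathbb E_\pi F^\Pi+\delta+\delta^2\sum_mR_m+o(1)\Big),$$

where we used $K/\ell\ge\sqrt K$. If $\bar\eta>0$, the power is at most $\sum_t\|\mathbf c_t\|^2+D\delta^2+\delta$. If $\bar\eta=0$, the power is bounded and its cost is $o(K/\ell)$. Taking $\delta$ small proves the cost bound.

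Since the pools are disjoint, all correlations together take at most $KN$ multiplications. Sorting and updating the amplitudes also take $\mathcal O(KN)$ operations, and each gradient step in Step 4 takes $\mathcal O(K^2)$. ■

## IV. Guarantee of Global Optimality

We now show that no design does better, regardless of its complexity. Counting all clusters at once is not enough, because BSs that fetch different sets of contents have different prices. We therefore count each price level together with all higher levels.

List the nonempty subsets of $\{1,\ldots,D\}$ as $\mathcal J_1,\ldots,\mathcal J_I$, so that the prices $\hat\alpha_i=\sum_{m\in\mathcal J_i}R_m$ are nonincreasing. In particular, $\mathcal J_1=\{1,\ldots,D\}$. Let $\mathcal C=\bigcup_{m\le D}\mathcal C_m$, which has size $o(K)$.

A *configuration* consists of disjoint BS sets $\mathcal N_1\supseteq\mathcal C,\mathcal N_2,\ldots,\mathcal N_I$, and of matrices $\mathbf W_n=[\mathbf w_{1,n},\ldots,\mathbf w_{D,n}]$ for $n\in\mathcal N_i$ whose columns outside $\mathcal J_i$ vanish. Define

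$$r_i=\frac\ell K|\mathcal N_i\setminus\mathcal C|,\qquad\mathbf z_{k,i}=\sum_{n\in\mathcal N_i}\mathbf W_n^T\bar{\mathbf h}_{k,n}\in\mathbb C^D.$$

Let $\boldsymbol\Gamma_i$ be the matrix-valued measure on $\mathcal Y$ with mass $\mathbf W_n^T\bar{\mathbf W}_n$ at $y_n$ for each $n\in\mathcal N_i$, and put $\boldsymbol\Theta_i(x)=\int\beta(x,y)\boldsymbol\Gamma_i(dy)$. For a fixed configuration and given user types, the $\mathbf z_{k,i}$ are independent and $\mathcal{CN}(\mathbf 0,\boldsymbol\Theta_i(x_k))$. Call a configuration *$C$-bounded* if $\sum_ir_i\le C$ and $\sum_n\|\mathbf W_n\|_F^2\le C$.

We realize all network sizes on one probability space, with a single i.i.d. sequence of user types.

*Lemma 4: (Entropy Budget)* Fix $C$, an index $i\le I$, and a bounded Lipschitz function $f(x,m,\mathbf z_1,\ldots,\mathbf z_i)$. Let $\Psi_f(x,m)=\ln\mathbb Ee^{f(x,m,\mathbf Z_1,\ldots,\mathbf Z_i)}$, with independent $\mathbf Z_j\sim\mathcal{CN}(\mathbf 0,\boldsymbol\Theta_j(x))$. Almost surely, uniformly over all $C$-bounded configurations, $\sum_{k,j}\|\mathbf z_{k,j}\|^2=\mathcal O(K)$ and

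$$\frac1K\sum_{k=1}^K\big[f(x_k,m_k,\mathbf z_{k,1},\ldots,\mathbf z_{k,i})-\Psi_f(x_k,m_k)\big]\le r_1+\cdots+r_i+o(1). \tag{14}$$

*Proof:* The number of choices of $\mathcal N_1,\ldots,\mathcal N_i$ with $s\le CK/\ell$ BSs outside $\mathcal C$ is at most

$$(eIN/s)^s=e^{s\ell}(eIK/s)^s=e^{s\ell+o(K)}. \tag{15}$$

For each choice, the weights have real dimension at most $2LD(s+|\mathcal C|)=o(K)$. A net of any fixed resolution therefore has $e^{o(K)}$ points.

For a fixed unit-norm beam $\mathbf w$, we have $\mathbb E\exp(\sum_k|\mathbf h_k^H\mathbf w|^2/(2\beta_+))\le2^K$, where $\mathbf h_k$ stacks the $\mathbf h_{k,n}$. Take a union bound over $\frac12$-nets and apply the Borel–Cantelli lemma. For some constant $C'$ and all large $K$, this gives

$$\sum_k|\mathbf h_k^H\mathbf w|^2\le C'K\|\mathbf w\|^2 \tag{16}$$

for every $\mathbf w$ supported on $\mathcal C$ and at most $CK/\ell$ other BSs. The first claim follows.

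For a fixed configuration, the exponential of $K$ times the left side of (14) has mean one. That left side therefore exceeds $s\ell/K+\delta$ with probability at most $e^{-s\ell-\delta K}$, where $s\ell/K=r_1+\cdots+r_i$. By (15), a union bound over $s$, the sets, and a $\theta$-net of the weights gives probability $e^{-\delta K+o(K)}$, which is summable.

Moving the weights by $\theta$ changes the average of $f$ by $\mathcal O(\theta)$, by (16). It also changes $\Psi_f$ by $\mathcal O(\theta)$, as is seen by generating both Gaussian vectors from the same channel. Letting $\delta$ and $\theta$ tend to zero proves (14). ■

*Theorem 3: (Lower Bound)* Under A1–A3, $\liminf_{K\to\infty}(\ell/K)\,\mathrm{OPT}\ge V$ almost surely.

*Proof:* For each $i$, fix a countable family of bounded Lipschitz functions such that every bounded continuous function is a bounded pointwise limit of its members. Work on the almost sure event where Lemma 4 holds for all these functions and all integers $C$, and where the empirical law of the user types converges to $\pi$.

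Consider a subsequence of feasible designs whose costs, multiplied by $\ell/K$, converge to some $V'<\infty$. We must show that $V'\ge V$.

*1) Passing to the limit.* Discard the widely cached beams. If $\bar\eta>0$, the remaining power is bounded. If $\bar\eta=0$, rescale the remaining beams to unit total power. Put $\mathcal C$ into $\mathcal N_1$, and put every other active BS into the class given by the contents that it sends. The resulting configurations are $C$-bounded for some $C$, and $\phi_{m_k}(\sum_i\mathbf z_{k,i})\ge0$ whenever $m_k\le D$.

Along a further subsequence, each $r_i$ converges and each $\boldsymbol\Gamma_i$ converges weakly. We use the same symbols for the limits. Then

$$V'\ge\sum_i\hat\alpha_ir_i+\bar\eta\operatorname{tr}\boldsymbol\Gamma,\qquad\boldsymbol\Gamma\triangleq\sum_i\boldsymbol\Gamma_i(\mathcal Y). \tag{17}$$

By the moment bound in Lemma 4, we may also assume that the empirical law of $(x_k,m_k,\mathbf z_{k,1},\ldots,\mathbf z_{k,I})$ converges weakly to a law $Q$. Under $Q$, the type has law $\pi$, and $\phi_m(\sum_i\mathbf z_i)\ge0$ on $\{m\le D\}$.

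*2) Bounding the relative entropy.* Let $P$ be the law under which $(x,m)\sim\pi$ and the $\mathbf z_i$ are conditionally independent and $\mathcal{CN}(\mathbf 0,\boldsymbol\Theta_i(x))$. Write $P_i$ and $Q_i$ for the marginals of $(x,m,\mathbf z_1,\ldots,\mathbf z_i)$.

Since $\beta$ is uniformly continuous, $\boldsymbol\Theta_i$ and $\Psi_f$ converge uniformly in $x$. Taking limits in (14) and using Jensen's inequality gives

$$\mathbb E_Qf-\ln\mathbb E_Pe^f\le\mathbb E_Qf-\mathbb E_\pi\Psi_f\le r_1+\cdots+r_i.$$

By the Donsker–Varadhan formula, the supremum of the left side over $f$ is $\mathrm{KL}(Q_i\|P_i)$. By the chain rule, this equals $E_1+\cdots+E_i$, where $E_j$ is the expected conditional relative entropy of $\mathbf z_j$ given the type and $\mathbf z_1,\ldots,\mathbf z_{j-1}$. Multiply the $i$-th inequality by $\hat\alpha_i-\hat\alpha_{i+1}\ge0$, with $\hat\alpha_{I+1}=0$, and sum over $i$:

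$$\sum_i\hat\alpha_iE_i\le\sum_i\hat\alpha_ir_i. \tag{18}$$

*3) Making the constraints strict.* Since $\mathrm{KL}(Q\|P)<\infty$, the conditional law of $\mathbf v=\sum_i\mathbf z_i$ is absolutely continuous with respect to Lebesgue measure on $\mathcal E=\operatorname{range}\boldsymbol\Gamma$. Hence $\phi_m(\mathbf v)>0$ almost surely, unless the polynomial $|v_m|^2-\gamma_m(\sum_{j\ne m}|v_j|^2+\sigma^2)$ vanishes on all of $\mathcal E$.

For $\sigma=1$, this fails at the origin. For $\sigma=0$, we have $\operatorname{tr}\boldsymbol\Gamma=1$ and thus $\mathcal E\ne\{\mathbf 0\}$, which settles the case $D=1$. Suppose that $D\ge2$ and that the polynomial vanishes on $\mathcal E$. Take $j\ne m$. Any $\mathbf v\in\mathcal E$ with $\phi_j(\mathbf v)\ge0$ satisfies $|v_j|^2\ge\gamma_j\gamma_m|v_j|^2$. By A2 this forces $v_j=0$, and then $\mathbf v=\mathbf 0$. As $\pi_j>0$, this contradicts absolute continuity.

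*4) Extracting a plan.* Partition $\mathcal Y$ into finitely many cells on which $\beta(x,\cdot)$ varies by a factor of at most $1+\delta$ for every $x$. Move the mass of $\boldsymbol\Gamma_i$ in each cell to one point of that cell, and multiply it by $1+\delta$. The new covariances satisfy $\boldsymbol\Theta_i\preceq\boldsymbol\Theta_i'\preceq(1+\delta)^2\boldsymbol\Theta_i$.

Decompose each point mass into terms $\mathbf c\mathbf c^H$, and list the terms in increasing order of $i$. This gives a plan $\Pi$ of power $(1+\delta)\operatorname{tr}\boldsymbol\Gamma$, whose entries from class $i$ have price at most $\hat\alpha_i$. Raising these prices to $\hat\alpha_i$ can only increase $F^\Pi$, and it merges the steps of class $i$ into one step with covariance $\boldsymbol\Theta_i'(x)$.

Now apply (5) to each merged step, using the conditional law of $\mathbf z_i$ under $Q$ as the trial law. The terminal cost is zero by part 3). Together with (7), this yields

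$$\mathbb E_\pi F^\Pi\le\sum_i\hat\alpha_i\big(E_i+2D\ln(1+\delta)\big).$$

Combining this with (17) and (18), and letting $\delta\to0$, gives $V\le V'$. ■

*Proof of Theorem 1:* Convergence and finiteness follow from Theorems 2 and 3. For positivity, let $R_-=\min_mR_m$ and use (6).

If $\bar\eta>0$, a plan of power $p$ has $p^\Pi(x,1)\le e^{-\gamma_1/(\beta_+p)}$. Its objective is thus at least $\pi_1R_-\gamma_1/(\beta_+p)+\bar\eta p$, which is bounded away from zero.

If $\bar\eta=0$ and $D\ge2$, let $\mathbf G$ be the leading $2\times2$ block of $\sum_t\mathbf c_t\mathbf c_t^H$, labeled so that $G_{11}\le G_{22}$. For $\mathbf Z\sim\mathcal{CN}(\mathbf 0,\beta_-\mathbf G)$, the variable $|Z_2|^2-|Z_1|^2$ is a difference of two independent, possibly degenerate, exponential variables. Its mean is nonnegative, so it is nonnegative with probability at least $1/2$. By (7) and $\gamma_1>1$, we get $p^\Pi(x,1)\le1-(\beta_-/\beta_+)^2/2$ for every $x$. Hence $V>0$. ■

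Consequently, except when $\bar\eta=0$ and $D=1$, Algorithm 3 comes within any prescribed factor $1+\epsilon$ of the global optimum with probability tending to one.

## V. Closed-Form Expressions

In this section, the scarce contents have a common rate $R$ and a common target $\gamma$. For a plan $\Pi$, let $P_m(x)=\sum_t\beta(x,\tilde y_t)|c_{t,m}|^2$ be the mean received power of beam $m$. Define

$$S^\Pi(x,m)=\frac{\gamma\sigma^2}{P_m(x)}+\sum_{j\le D,\ j\ne m}\ln\Big(1+\frac{\gamma P_j(x)}{P_m(x)}\Big) \tag{19}$$

for $m\le D$, with the value $\infty$ if $P_m=0$. Put $S^\Pi=0$ for $m>D$. Then $e^{-S^\Pi}$ is the classical probability that independent Rayleigh amplitudes meet the SINR target [23]. Let

$$U=\inf_\Pi\Big\{R\,\mathbb E_\pi S^\Pi+\bar\eta\sum_t\|\mathbf c_t\|^2\Big\}. \tag{20}$$

This is a power allocation problem. If $\beta$ does not depend on $y$, its only variables are the $D$ beam powers, and it is convex in their logarithms.

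For $V$ to equal $U$, correlating the beams must bring no advantage. The next lemma gives a sufficient condition.

*Lemma 5: (Decorrelation)* Let $D\ge2$, $\gamma\ge D-1$, and $\mathbf A\in\mathbb C^{D\times D}$. Let $\mathbf J_j$ be diagonal, with entry $1$ in position $j$ and $-\gamma$ elsewhere. Suppose that each $\mathbf A^H\mathbf J_j\mathbf A$ has a positive eigenvalue $\lambda_j$, and denote its other eigenvalues by $-\lambda_{j,i}\le0$. Then $\lambda_j\le[\mathbf A\mathbf A^H]_{jj}$ and

$$\prod_{m\ne j}\Big(1+\frac{\gamma\lambda_m}{\lambda_j}\Big)\le\prod_{i=1}^{D-1}\Big(1+\frac{\lambda_{j,i}}{\lambda_j}\Big),\qquad\forall j. \tag{21}$$

*Proof:* See Appendix C. ■

*Theorem 4: (Closed Form)* With a common rate and target,

$$U-R-R\ln\max\{1,U/R\}\le V\le U. \tag{22}$$

Moreover, $V=U$ if $D=1$, or if $\beta(x,y)$ does not depend on $y$ and $\gamma\ge D-1$.

*Proof:* Splitting each $\mathbf c_t$ into its coordinates leaves the objective of (20) unchanged. It makes all prices equal to $R$ and the beams independent. Then (6) gives $F^\Pi=RS^\Pi$, so $V\le U$. For $D=1$, every plan already has this form, so $V=U$.

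For the lower bound, fix a plan and a type with $m\le D$ and $F^\Pi(x,m)<\infty$. Use $\mathbf X$ and $I_t$ from the proof of Lemma 2. The amplitude $X_j$ depends only on those $a_t$ with $c_{t,j}\ne0$. Data processing, the chain rule, and convexity give

$$\mathrm{KL}\big(X_j\,\|\,\mathcal{CN}(0,P_j)\big)\le\sum_{t:c_{t,j}\ne0}I_t.$$

By (11), the right sides sum over $j$ to $F^\Pi/R$. For $0\le\tau<1$, apply the Donsker–Varadhan inequality with the function $\tau|z|^2/P_m$ for $j=m$, and with $-\tau\gamma|z|^2/P_m$ for $j\ne m$. Since $\phi_m(\mathbf X)>0$,

$$\frac{F^\Pi}R\ge\frac{\tau\gamma\sigma^2}{P_m}+\sum_{j\ne m}\ln\Big(1+\frac{\tau\gamma P_j}{P_m}\Big)+\ln(1-\tau)\ge\tau S^\Pi+\ln(1-\tau).$$

Hence $V\ge\tau U+R\ln(1-\tau)$. Taking $\tau=1-R/U$ if $U>R$, and $\tau=0$ otherwise, proves (22).

Finally, suppose that $\beta=\beta(x)$ and $\gamma\ge D-1\ge1$. For a plan with finite objective, write $\sum_t\mathbf c_t\mathbf c_t^H=\mathbf A\mathbf A^H$. Each $\mathbf A^H\mathbf J_j\mathbf A$ has a positive eigenvalue, since otherwise $p^\Pi(x,j)=0$. Diagonalizing this matrix and using (6) gives

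$$\frac{F^\Pi(x,j)}R\ge-\ln p^\Pi(x,j)=\frac{\gamma\sigma^2}{\beta(x)\lambda_j}+\sum_i\ln\Big(1+\frac{\lambda_{j,i}}{\lambda_j}\Big).$$

By Lemma 5, this is at least (19) for the beam powers $\lambda_1,\ldots,\lambda_D$, whose sum does not exceed the power of the plan. Therefore $V\ge U$. ■

*Corollary 1: (Symmetric Network)* Assume A1–A3 with $\beta\equiv1$, no caches, and $M$ equally popular contents of common rate $R$ and target $\gamma\ge M-1$. Then

$$V=R(M-1)\ln(1+\gamma)+2\sqrt{R\gamma M\bar\eta}. \tag{23}$$

If $\eta$ is fixed and $M\ge2$, the number of backhaul links in an optimal design is

$$(1+o(1))\,\frac{K(M-1)\ln(1+\gamma)}{\ln(N/K)}\quad\text{in probability}.$$

*Proof:* By convexity and symmetry, equal powers $p$ are optimal in (20). Minimizing $R\gamma\sigma^2/p+\bar\eta Mp$ gives (23). For fixed $\eta$, the backhaul cost of an optimal design lies between the optimal values of (1) for the weights $0$ and $\eta$. By Theorem 1, both equal $(V+o(1))K/\ell$. ■

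*Remark 2:* The bounds (22) remain close for large libraries. In the symmetric network with $M=90$, $\gamma=10$, and fixed $\eta$, we have $U/R=89\ln11\approx213.4$, so $V$ is within $3\%$ of $U$. Nevertheless, $V<U$ can occur. For $M=2$ and $\gamma<1$, the one-entry plan $\mathbf c=\sqrt p\,(1,1)^T$ gives $V\le2R\gamma/((1-\gamma)p)+2\bar\eta p$. For small $\bar\eta>0$ and a suitable $p$, this is below $R\ln(1+\gamma)\le U$.

## VI. Conclusions

Under A1–A3, the optimal cost of content-centric sparse multicast beamforming was shown to be $(V+o(1))K/\ln(N/K)$. A thresholding algorithm attains this value to any prescribed accuracy while meeting every SINR constraint. Thus, in this regime, the combinatorial clustering and the nonconvex constraints create no leading-order gap between first-order methods and exhaustive search.

The results are asymptotic. No convergence rate was proved, and the look-up tables may be large when the accuracy or the number of scarce contents is high. The analysis does not cover $N$ proportional to $K$, a library that grows with $K$, or contents cached at order $K$ BSs.

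## Appendix A

Condition on the past. Let $\zeta_n$, $n\in\mathcal B$, be independent $\mathcal{CN}(0,1)$ variables, independent of everything else. Since the weights have unit norm, we may take $\zeta=\sum_n\omega_n\zeta_n$.

Define $\tilde{\mathbf g}_n=\mathbf g_n+(\zeta_n-\rho_n)\hat{\mathbf u}$. The component of $\mathbf g_n$ orthogonal to $\hat{\mathbf u}$ is independent of $\rho_n$. Hence the $\tilde{\mathbf g}_n$ are i.i.d. $\mathcal{CN}(\mathbf 0,\mathbf I_K)$ and independent of $\{\rho_n\}$. Since $\sum_n\omega_n\rho_n=\rho_{\mathcal S}$, we have $\boldsymbol\xi=\sum_n\omega_n\tilde{\mathbf g}_n$, which proves (a).

Write $1+\vartheta_{k,n}=\sqrt{\beta(x_k,y_n)/\beta(x_k,y)}$, so that $|\vartheta_{k,n}|\le\theta$. Substituting for $\mathbf g_n$ in $\mathbf o$ gives (b), with $\xi_k'=\sum_{n\in\mathcal S}\vartheta_{k,n}\omega_n[\tilde{\mathbf g}_n]_k$ and

$$r_k=\hat u_k\Big(\rho_{\mathcal S}-\|\mathbf u\|+\sum_{n\in\mathcal S}\vartheta_{k,n}\frac{|\rho_n|^2}{\rho_{\mathcal S}}-\sum_{n\in\mathcal S}(1+\vartheta_{k,n})\omega_n\zeta_n\Big). \tag{A.1}$$

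For (c), note that $\Pr\{|\rho_n|^2\ge\ell\}=K/N$. By the Chernoff bound, at least $c\kappa K/2$ BSs satisfy this inequality, except with probability $e^{-c\kappa K/8}\le1/K$. For large $K$, this number exceeds $1+C\kappa K/\ell$. The selection therefore stops with $\rho_{\mathcal S}\ge\|\mathbf u\|$ and $|\mathcal S|\le1+\|\mathbf u\|^2/\ell$.

Except with probability $2/N$, all $|\rho_n|$ are at most $\sqrt{2\ln N}$, and the last sum in (A.1) has modulus at most $2\sqrt{2\ln N}$ for every $k$. The stopping rule then gives $0\le\rho_{\mathcal S}-\|\mathbf u\|\le\sqrt{2\ln N}$, and the middle sum has modulus at most $\theta\rho_{\mathcal S}$. Hence the bracket in (A.1) has modulus at most $\theta\|\mathbf u\|+4\sqrt{2\ln N}$, which proves (8).

## Appendix B

Let $B_j=\delta\sqrt{2^{-j}K}$, and extend the definitions of $\nu_j$ and $\mathbf u_j$ to $j=J+1$. We show by induction that $\|\mathbf u_j\|\le B_j$. For $j=1$, this follows from $\|\mathbf u_1\|=4\|\mathbf d\|/(\delta\mu)\le\frac23\delta\sqrt K$.

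Suppose that it holds for some $j\le J$. Lemma 1(c) applies with $\kappa=2^{-j}\ge K^{-1/4}/2$. Put $\tau_j=\mu_j/\nu_j=2^{j-1}/\delta\ge10$. Since soft thresholding is 1-Lipschitz, Lemma 1(b) gives

$$\|\mathbf u_{j+1}\|\le4\big(\|\mathrm{soft}_{\tau_j}(\boldsymbol\xi+\boldsymbol\xi')\|+\|\mathbf r\|\big). \tag{B.1}$$

The entries of $\boldsymbol\xi+\boldsymbol\xi'$ are conditionally independent complex Gaussians of variance at most $2$. For each such entry $Z$,

$$\mathbb E|\mathrm{soft}_\tau(Z)|^2\le\mathbb E(|Z|^2-\tau^2)_+\le2e^{-\tau^2/2}.$$

Gaussian concentration for Lipschitz functions [22] now shows that, except with probability $N^{-2}$,

$$\|\mathrm{soft}_{\tau_j}(\boldsymbol\xi+\boldsymbol\xi')\|\le\sqrt{2K}\,e^{-\tau_j^2/4}+2\sqrt{\ln N}\le B_j/32+2\sqrt{\ln N}.$$

The last step uses $B_j\ge\sqrt K/(2\tau_j)$ and $\tau_j\ge10$.

Substituting this and (8) into (B.1) gives $\|\mathbf u_{j+1}\|\le B_j/3+32\sqrt{\ln N}$. Since $B_j^2\ge\delta^2K^{3/4}/2$ and $\ln N\le\ln K+\sqrt K$, the right side is at most $B_j/\sqrt2=B_{j+1}$ for large $K$. The total failure probability is $\mathcal O(J/K)$.

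The number of BSs is at most $\sum_j(1+B_j^2/\ell)\le J+\delta^2K/\ell$, and the power is $\sum_j\nu_j^2\le\delta^2\mu^2$. The final error consists of $\mathbf d_J$ and the parts removed by soft thresholding. The removed parts total at most $\sum_j\mu_j\le\mu/2$ in each entry. Since $4^J\ge\sqrt K$, we also have $\|\mathbf d_J\|\le\nu_{J+1}B_{J+1}\le\mu/2$. This proves Lemma 3.

## Appendix C

We first recall a determinant bound of the type due to Ostrowski [24]. If $\mathbf E$ has zero diagonal and absolute column sums $t_m<1$, then

$$|\det(\mathbf I+\mathbf E)|^2\ge\prod_m(1-t_m^2). \tag{C.1}$$

Indeed, the determinant is affine in each column, and it does not vanish under strict diagonal dominance. Its modulus is therefore minimized over the $\ell_1$-ball of radius $t_m$ by a column with at most one off-diagonal entry. After making this replacement in every column, the determinant factors over disjoint cycles of length at least two. A cycle containing distinct indices $a,b$ contributes a factor of modulus at least $1-t_at_b\ge\sqrt{(1-t_a^2)(1-t_b^2)}$. This proves (C.1).

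We now prove Lemma 5. Let $\mathbf f_m$ be a unit eigenvector for $\lambda_m$, and put $\mathbf v^{(m)}=\mathbf A\mathbf f_m$. Then

$$\lambda_m=|v_m^{(m)}|^2-\gamma\sum_{l\ne m}|v_l^{(m)}|^2\le[\mathbf A\mathbf A^H]_{mm}. \tag{C.2}$$

Fix $j$ and a set $\mathcal T$ of $s\ge1$ indices not containing $j$. Note that $s\le D-1\le\gamma$. For distinct $l,m\in\mathcal T$, set $E_{lm}=v_l^{(m)}/v_m^{(m)}$, and set $E_{mm}=0$. Define the row vector $\mathbf b$ by $b_m=v_j^{(m)}/v_m^{(m)}$. With $t_m=\sum_l|E_{lm}|$, the Cauchy–Schwarz inequality and (C.2) give

$$1-(t_m+|b_m|)^2\ge\lambda_m/|v_m^{(m)}|^2>0. \tag{C.3}$$

Let $\mathbf q=\mathbf b(\mathbf I+\mathbf E)^{-1}$, and let $a$ index an entry of $\mathbf q$ of largest modulus. The equation $\mathbf q+\mathbf q\mathbf E=\mathbf b$ gives $|q_a|\le|b_a|/(1-t_a)<1$. Since $\|\mathbf q\|^2\le\gamma|q_a|^2$,

$$(1-t_a^2)\Big(1-\frac{\|\mathbf q\|^2}\gamma\Big)\ge1-t_a^2-|b_a|^2\frac{1+t_a}{1-t_a}\ge1-(t_a+|b_a|)^2. \tag{C.4}$$

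Put $\mathbf F=[\mathbf f_m]_{m\in\mathcal T}$, $\boldsymbol\Lambda=\operatorname{diag}(v_m^{(m)})_{m\in\mathcal T}$, and $\mathbf G=-\mathbf F^H\mathbf A^H\mathbf J_j\mathbf A\mathbf F$. Dropping the rows of $\mathbf A\mathbf F$ outside $\mathcal T\cup\{j\}$ gives

$$\mathbf G\succeq\gamma\,\boldsymbol\Lambda^H(\mathbf I+\mathbf E)^H(\mathbf I-\mathbf q^H\mathbf q/\gamma)(\mathbf I+\mathbf E)\boldsymbol\Lambda\succ\mathbf 0.$$

By (C.1), (C.3), and (C.4), it follows that $\det\mathbf G\ge\prod_{m\in\mathcal T}\gamma\lambda_m$.

On the other hand, $\det(\mathbf F^H\mathbf F)\le1$ by Hadamard's inequality. Eigenvalue interlacing then shows that $\det\mathbf G$ is at most the product of the $s$ largest $\lambda_{j,i}$. As $\mathcal T$ is arbitrary, $(\ln\gamma\lambda_m)_{m\ne j}$ is weakly majorized by $(\ln\lambda_{j,i})_i$. Applying the increasing convex function $z\mapsto\ln(1+e^z/\lambda_j)$ and summing [25] proves (21).
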